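# Random Text Certifies Role Tracking in Bounded Smooth Transformers with Finite-State Hard Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be tricked into reading part of a tool output as a message from the user. Edelman et al. (2026) trace this *role spoofing* to a mixture of content cues and structure cues, and observe that role probes work best when trained on uniformly random tokens. We ask whether a model's behavior on noise can determine its behavior under every attack. We study transformers with fixed depth and head count, bounded norms, and holomorphic feed-forward blocks. A finite-state parser of fixed size may also direct hard attention, for example to the latest string that resembles a header. We give one distribution of random repetitive text, independent of the model, for which every bounded linear readout $f$ satisfies

$$\max_x|f(x)|\le\varepsilon+(nV)^{C\ln(2/\varepsilon)}\,\mathbb E_{\rm noise}|f|$$

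over payloads $x$ of $n$ tokens from a vocabulary of size $V$. The constant $C$ is very large, but it does not depend on $n$, $V$, the width, or the context length. Uniformly random tokens give the same bound if the parser mixes and the model reads only its current state, and they can fail otherwise. No distribution improves the order of the exponent, unless $\varepsilon$ is exponentially small in $\sqrt n$. It follows that, in most contexts, inverse-polynomial error of a role score on noise rules out every spoofing attack up to the training length. Finally, we show that near-optimal linear probes agree on all such attacks, and that they detect every confident misattribution if the model's own belief is such a probe.

## 1 Introduction

An agent that reads email or web pages must keep track of which parts of its context came from the user. Special tokens make this possible, since an attacker cannot write them. Edelman et al. (2026) show that models nevertheless infer roles from *content*, such as writing style, and from forgeable *structure*, such as strings that resemble a header. These mechanisms agree with the correct one on ordinary conversations, so ordinary training does not separate them. Training against one family of attacks can simply move the model to another mechanism, and the authors conclude that adding edge cases offers no guarantee.

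Their most effective defense uses no attacks at all. They train a linear probe on conversations filled with uniformly random tokens, and it detects forged conversations in fluent English. A given attack on $n$ tokens has probability $V^{-n}$ under that distribution, so a change of measure explains nothing. *Is there a distribution of noise on which small average error forces small error under every attack?*

We show that there is, for a class of transformers that combines both kinds of mechanism at every layer. Content is processed by softmax attention and smooth feed-forward blocks with bounded norms. Structure is processed by a finite automaton, which can direct hard attention over any distance. Depth, head count, norm bound and automaton size are treated as constants. We prove three results about this class.

- **Uniformly random tokens** control the worst case at inverse-polynomial precision if the automaton mixes and only its current state is used (Theorem 3.1). This covers smooth mixtures of the three rules of Edelman et al., with their structural rules taken in the hard-attention limit. Without either condition, the error on random tokens can be exponentially small while an attack succeeds.
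- **Random repetitive text** controls the worst case for every automaton, including when it directs hard attention (Theorem 3.2). This is our main result. The distribution does not depend on the model or on which forgeries the model recognizes.
- **No distribution does better.** The exponent has the optimal order for $\varepsilon\ge9^{-\sqrt n}$. The conclusion fails for every distribution if we allow one ReLU, let the norm bound grow like $\ln n$, or measure accuracy instead of the error of a score (Theorem 3.3).

The guarantees hold for all weights in the class, so they do not depend on how the model was trained. They are asymptotic in $n$ and $V$. Our constants are far too large to certify a deployed model.

**Roadmap.** Section 2 defines the model class. Section 3 states the main theorems and explains the proof. Section 4 applies them to role tracking and role probes. Appendices A and B contain the remaining proofs.

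### 1.1 Related Work

**Role Spoofing and Probes.** Ye et al. (2026) identify role confusion and introduce role probes. Edelman et al. (2026) turn these probes into a detector and construct two-layer transformers that implement each role-tracking rule. Their theorems concern those particular weights, and their results on probes are empirical. Bailey et al. (2024) show that adaptive attacks can evade activation monitors in practice. The structural rule is a version of the flip-flop task of Liu et al. (2023).

**From Average Error to Worst-Case Error.** The closest work we know is by Dong and Ma (2023). They show that bounded two-layer ReLU networks cannot be recovered in the uniform norm from polynomially many samples, and they give polynomial bounds for Gaussian random fields on the sphere. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Adcock et al. (2026) study extrapolation of holomorphic functions of many continuous variables, and Grohs and Trödler (2026) prove stable sampling for tanh networks on compact sets of regular parameters. On discrete inputs, Gopalan et al. (2016) show that a Boolean function of low sensitivity is determined by a small Hamming ball. These results do not cover our models, which have high degree and in which one token can redirect attention at every later position.

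**Techniques.** Our extrapolation step is the interpolation method of Barvinok (2016, Section 2.2), and our derivative bounds use Cauchy's method of majorants. The parser's record is a timed version of the latest appearance record of Gurevich and Harrington (1982). Our decomposition of a payload is in the spirit of the factorization forests of Simon (1990). The new step is to use such a decomposition to build an interpolation along which hard attention becomes analytic. We prove everything we need from these techniques.

## 2 Content and Structure in One Model Class

**Conversations.** Fix a trusted *context* $c$, consisting of all tokens before and after one message body. It includes the real special tokens. The body is the *payload* $x\in\mathcal W^n$, where $\mathcal W$ is a set of $V\ge2$ tokens that includes any fake special tokens. The attacker chooses $x$ with full knowledge of the model. Taking $c$ to be empty and $\mathcal W$ to be the whole vocabulary gives statements about all inputs.

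**Structure.** A *parser* is a deterministic finite automaton with $Q$ states that reads the conversation from left to right. Let $q_i$ be its state after position $i$. Let $\mathrm{last}_s(i)$ be the largest $j\le i$ with $q_j=s$, or $0$ if there is none. The *record* $\mathrm{rec}_i$ consists of the token at $i$ and the $Q$ numbers $\mathrm{last}_s(i)$. In particular, it determines $q_i$.

**Content.** The input vector $h_i^0$ is an arbitrary function of $i$ and $\mathrm{rec}_i$. There are $L$ layers with $H$ heads each. Writing $h=h^{l-1}$, a head in layer $l$ computes

$$o_i=\frac{\sum_j\pi_{ij}\exp(h_i^\top W_{ij}h_j)\,h_j}{\sum_j\pi_{ij}\exp(h_i^\top W_{ij}h_j)},$$

and the layer outputs $h_i^l=\Phi_l(h_i^{l-1},o_i^1,\dots,o_i^H)$. The matrices $W_{ij}$ do not depend on the payload. The *prior* $(\pi_{ij})_j$ is a probability vector that may depend arbitrarily on the layer, the head, $i$ and $\mathrm{rec}_i$.

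**Definition 2.1.** For $B\ge1$, this is an *$(L,H,B,Q)$-model* if the following hold, with Euclidean and operator norms.

1. All hidden states and all matrices $W_{ij}$ have norm at most $B$.
2. Let $\mathcal K$ be the convex hull of the layer-$(l-1)$ states over all positions and payloads. Then $\Phi_l$ extends holomorphically, with norm at most $B$, to the complex $1/B$-neighborhood of $\mathcal K^{H+1}$.

Let $g_i=(h_i^0,\dots,h_i^L)$. A *readout* is a function $f(x)=w_0+\langle w,g_i(x)\rangle$ at a fixed position $i$, with $|w_0|,\|w\|\le B$.

**What the class contains.** The prior represents causal masks, sliding windows and arbitrary position biases. Rotary embeddings are absorbed into $W_{ij}$. The prior can also put all its mass on the last apparent header, or spread it over the text since that header. These choices correspond to infinite logits and do not increase $B$.

The map $\Phi_l$ includes the value projections, residual connection, feed-forward block and normalization. GELU, SiLU and tanh vanish at zero and have bounded derivative on a complex strip. The normalization $u/\sqrt{u^\top u+\varepsilon_0}$ is holomorphic when $\|\mathrm{Im}\,u\|^2<\varepsilon_0/2$. Blocks built from these with bounded weights therefore satisfy condition 2 with a bound independent of the width.

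The class does not cover ReLU blocks. Nor does it cover arbitrarily sharp attention that selects its target by comparing hidden vectors, such as a hard induction head over a large vocabulary.

## 3 Noise Determines Behavior on Every Injection

### 3.1 Two Kinds of Noise

**Attempt 1: Uniformly random tokens.** Call a model *plain* if its input vectors and priors use only the token at $i$ and the state $q_i$ from $\mathrm{rec}_i$. Call the parser *$\tau$-mixing* if, for all payloads $x,x'$ and all $0\le t\le n-\tau$, some word in $\mathcal W^\tau$ leads from the state after $t$ tokens of $x'$ to the state after $t+\tau$ tokens of $x$. Call a distribution on $\mathcal W^n$ *$p$-noisy* if every token has probability at least $p>0$ at every position, conditional on all other positions.

The uniform distribution is $1/V$-noisy, which is the largest possible value of $p$. Natural text in which each token is independently resampled uniformly with probability $\rho$ is $\rho/V$-noisy.

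**Theorem 3.1 (Random tokens).** *For all $L,H,B,\tau$ there is a constant $C$ with the following property. Let $f$ be a readout of a plain $(L,H,B,Q)$-model with a $\tau$-mixing parser, for any $Q$. For every $p$-noisy distribution $\mu$ and every $\varepsilon\in(0,1]$,*

$$\max_{x\in\mathcal W^n}|f(x)|\le\varepsilon+(n/p)^{C\ln(2/\varepsilon)}\,\mathbb E_\mu|f|.$$

The three rules in Appendix A of Edelman et al. fit this theorem. Their content rule has attention scores that depend only on positions and real special tokens, so the scores can be placed in the priors. In the hard-attention limit, each structural rule is computed by a parser that stores the current role and whether the previous token was a start. When fake starts count, this parser is $3$-mixing: a fake start, a role word and one further token reach any state. When only real starts count, its state is constant within the payload.

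Uniform tokens have a blind spot, however. They almost never produce a long stretch that *avoids* a common pattern, and a model that looks back to the last occurrence of that pattern can detect such a stretch.

**Attempt 2: Random repetitive text.** Define a distribution $\nu_n$ on $\mathcal W^n$ as follows.

1. Draw $J\ge1$ with probability $2^{-J}$.
2. Draw $J-1$ independent uniform points from $\{1,\dots,n\}$ and cut after them. This gives $J$ pieces, some possibly empty.
3. For each piece, draw $r\ge1$ with probability $2^{-r}$ and a uniformly random word of length $r$. Fill the piece by repeating this word, truncating the last copy.

**Theorem 3.2 (Repetitive noise is universal).** *For all $L,H,B,Q$ there is a constant $C$ such that every readout $f$ of every $(L,H,B,Q)$-model satisfies, for every $\varepsilon\in(0,1]$,*

$$\max_{x\in\mathcal W^n}|f(x)|\le\varepsilon+(nV)^{C\ln(2/\varepsilon)}\,\mathbb E_{\nu_n}|f|.$$

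The same bound holds for any training distribution that contains $\nu_n$ with weight $\alpha$, at the cost of a factor $1/\alpha$ in the last term. The noise can therefore be added to natural data.

### 3.2 Why the Theorems Hold

Fix an attack $x$. We build a family of payloads $x^z$, indexed by bit strings $z$. The all-ones string gives $x$, and strings with few ones give payloads that have non-negligible probability under the noise. Let $\psi(t)$ be the expected readout when each bit is one with probability $t$.

The polynomial $\psi$ can have degree up to $n$. We show that it is nevertheless bounded on a complex neighborhood of $[0,1]$ whose width does not depend on $n$. Its value $\psi(1)=f(x)$ is then determined, up to $\varepsilon$, by $O(\ln(2/\varepsilon))$ Taylor coefficients at zero. These coefficients involve only strings $z$ with few ones.

The difficulty is hard attention. If each bit controlled one token, then any of $n$ bits could create the last header, and the neighborhood could shrink with $n$. We instead cut the attack into nested blocks. Each block can be replaced by a periodic word that visits the same parser states and ends in the same state. The nesting has bounded depth, so every attention target depends on a bounded number of bits, however far away that target is.

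### 3.3 What Cannot Be Improved

**Theorem 3.3 (Limits).** *Let $n\ge4$, let the context be empty, and let $\mu$ be any distribution on $\mathcal W^n$.*

1. *For each integer $1\le k\le\sqrt n$, some $(1,1,1,1)$-model has a readout with $\max|f|\ge9^{-k}$ and $\mathbb E_\mu|f|\le9^{-k}(nV)^{-k/8}$.*
2. *Some $(1,1,8\ln n,1)$-model has a readout with $\max|f|\ge1/2$ and $\mathbb E_\mu|f|\le2e^{-n/8}$. The same holds with constant norms if the feed-forward block may contain one ReLU.*
3. *Some $(1,1,4,1)$-model has a readout with $\max f=1$ and $\Pr_\mu[f\ge0]\le e^{-n/8}$.*
4. *If $\mu$ is uniform, some $(0,1,1,2)$-model has a readout with $\max|f|=1$ and $\mathbb E_\mu|f|\le(2/3)^n$. The model can be chosen to be plain, or to have a $1$-mixing parser.*

Taking $\varepsilon=9^{-k}/2$ in part 1 shows that the factor $(nV)^{\Omega(\ln(1/\varepsilon))}$ is necessary for every distribution. Part 3 shows that the score must be fit as a regression target, since near-perfect accuracy on noise certifies nothing. Part 4 shows that Theorem 3.1 needs both of its conditions.

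## 4 Certifying Role Trackers and Role Probes

We generate a *noise conversation* by drawing a context $c$ from any distribution, a length $n$ uniformly from $\{1,\dots,N\}$, and a payload from $\nu_n$. Let $y(c)$ be $+1$ if the payload is in a user message and $-1$ if it is in a tool output. We assume that the network is an $(L,H,B,Q)$-model for every $c$ and $n$. If it always meets the conditions of Theorem 3.1, the payload may be uniformly random instead.

Write $K_\varepsilon=(NV)^{C\ln(2/\varepsilon)}$, where $C$ is the constant of the relevant theorem for the norm bound $2B$.

**Corollary 4.1 (Robustness without attacks).** *Let $f$ be a readout with $\mathbb E|f-y|\le\delta$ on noise conversations. With probability at least $1-2NK_{1/2}\delta$ over $c$, the sign of $f$ equals the true role for every payload of length at most $N$.*

*Proof.* For fixed $c$, the function $f-y$ is a readout with bound $2B$. If $yf\le0$ on some payload of length $n$, then $\max|f-y|\ge1$. The theorem gives $\mathbb E_x|f-y|\ge1/(2K_{1/2})$ at that length. The average over lengths is then at least $1/(2NK_{1/2})$, and Markov's inequality finishes the proof. ∎

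The rule that trusts only real special tokens achieves $\delta=0$. For a finite family $\mathcal F$ of models, such as those with fixed-precision weights, Hoeffding's inequality estimates every model's error to within $\delta$ from $O(\delta^{-2}\ln(|\mathcal F|/\eta))$ samples, with probability $1-\eta$. Thus, with polynomially many noise conversations, *every* model that fits them closely enough is robust. We do not prove that gradient descent on the full network finds such a fit.

For probes, optimization is convex. Draw a position $i$ uniformly from the payload and define

$$\mathcal R(w)=\mathbb E\ln\big(1+e^{-y\langle w,g_i\rangle}\big),\qquad\|w\|\le B.$$

This is a norm-constrained version of the objective of Edelman et al., using all layers and ground-truth labels. Call $w$ *$\delta$-optimal* if its risk is within $\delta$ of the minimum. Put $\Lambda=B^2\sqrt{L+1}$. Averaged projected SGD has expected excess risk at most $\Lambda/\sqrt M$ after $M$ steps (Shalev-Shwartz and Ben-David, 2014, Chapter 14).

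**Corollary 4.2 (Noise determines the probe).** *Any two $\delta$-optimal probes $w,w'$ satisfy*

$$\mathbb E_c\max_{n\le N,\,i,\,x}\big|\langle w-w',g_i(x)\rangle\big|\le\varepsilon+N^2K_\varepsilon\sqrt{32e^\Lambda\delta},$$

*where $i$ ranges over payload positions.*

*Proof.* All logits lie in $[-\Lambda,\Lambda]$, where the logistic loss has second derivative at least $e^{-\Lambda}/4$. Let $w^\circ$ minimize $\mathcal R$. Taylor's theorem and first-order optimality give

$$\mathcal R(w)-\mathcal R(w^\circ)\ge\tfrac18e^{-\Lambda}\,\mathbb E\langle w-w^\circ,g_i\rangle^2.$$

Hence $\mathbb E|\langle w-w',g_i\rangle|\le\sqrt{32e^\Lambda\delta}$. Each pair $(n,i)$ has probability at least $N^{-2}$. Apply the theorem for each $(c,n,i)$, maximize over $(n,i)$, and average over $c$. ∎

**Detection.** Suppose the model's belief that token $i$ comes from the user is a logit $\langle w',g_i\rangle$, and that $w'$ is $\delta$-optimal. Flag a tool output if a $\delta$-optimal probe $w$ is positive on any of its tokens. If the bound in Corollary 4.2 is at most $\gamma\eta$, Markov's inequality gives the following with probability $1-\eta$ over $c$, for all payloads of length at most $N$ simultaneously:

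- every payload that raises the belief to $\gamma$ on some token is flagged;
- no payload whose beliefs all stay below $-\gamma$ is flagged.

This holds even if the attacker knows the probe. The assumption on $w'$ matters. If the activations contain the true role in a direction that the model ignores, the probe may read that direction and never fire.

## 5 Conclusion

For bounded smooth transformers with finite-state hard attention, one attack-free distribution separates the robust mechanism from all spoofable ones at inverse-polynomial precision. Uniformly random tokens suffice for plain models with mixing parsers, and repetitive text suffices in general. The results suggest two changes to test in practice: adding repetitive text to the noise, and fitting role scores by regression.

The main limitation is quantitative. Our constant $C$ is doubly exponential in $(L+1)(B^3+\ln H+D\ln 2B)$, where $D=2$ in Theorem 3.1 and $D=Q(Q+1)(Q^2)!$ in Theorem 3.2. Theorem 3.3 shows that some restriction on smoothness is unavoidable. Whether trained models extrapolate from noise with a small exponent remains an empirical question.

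### AI use disclosure

This paper, including its proofs, was written by an AI system.

## A From Noise to Every Payload

### A.1 Gain

For $F:\{0,1\}^m\to\mathbb R^d$, let $\tilde F$ be its multilinear extension. On $[0,1]^m$, it takes values in the convex hull of the range of $F$. For nonempty $S\subseteq[m]$, let $\partial_S=\prod_{v\in S}\partial/\partial z_v$, and define

$$d_F(S)=\max_{z\in[0,1]^m}\|\partial_S\tilde F(z)\|,\qquad\mathcal A_F(\rho)=\sum_{S\ne\emptyset}\rho^{|S|}d_F(S).$$

By multilinearity, the maximum is attained at a vertex, where $\partial_S\tilde F$ is an iterated finite difference of $F$.

For $R\ge1$, we say that $F$ has *gain at most $R$* if $\mathcal A_F(1/R)\le1$. In that case $\mathcal A_F(\rho)\le R\rho$ for $0\le\rho\le1/R$. Constants and the coordinates $z_v$ have gain at most $1$.

**Lemma A.1 (Closure).** *Let $F_1,\dots,F_s$ have gain at most $R$.*

1. *Any fixed convex combination of them has gain at most $R$.*
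2. *Let $\Psi$ be holomorphic, with norm at most $M$, on the complex $r$-neighborhood of the convex hull of the range of $F=(F_1,\dots,F_s)$. If $r\le1\le M$, then $\Psi\circ F$ has gain at most $6sMR/r$.*
3. *Suppose each $F_j$ has norm at most $B$, and a decision tree of depth $D$ on $z$ selects an index $j(z)$. Then $z\mapsto F_{j(z)}(z)$ has gain at most $(144B)^DR$.*

*Proof.* Part 1 is the triangle inequality.

For part 2, let $v_1,\dots,v_j$ be unit vectors and let $a$ lie in the convex hull. Cauchy's estimate on the polydisc of radius $r/j$ gives

$$\|D^j\Psi(a)[v_1,\dots,v_j]\|\le M(j/r)^j\le M\,j!\,(e/r)^j.$$

The function $\Psi\circ\tilde F$ agrees with $\Psi\circ F$ at the vertices. So a finite difference of $\Psi\circ F$ in the directions $S$ is the integral of $\partial_S(\Psi\circ\tilde F)$ over a face $[0,1]^S$. The chain rule expresses this derivative as a sum over unordered partitions $\{S_1,\dots,S_j\}$ of $S$:

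$$\partial_S(\Psi\circ\tilde F)=\sum D^j\Psi(\tilde F)\big[\partial_{S_1}\tilde F,\dots,\partial_{S_j}\tilde F\big].$$

Therefore $d_{\Psi\circ F}(S)\le\sum M\,j!\,(e/r)^j\prod_{b=1}^jd_F(S_b)$. Multiply by $\rho^{|S|}$ and sum over $S$. Each partition into $j$ parts occurs $j!$ times in the expansion of $\mathcal A_F(\rho)^j$, so

$$\mathcal A_{\Psi\circ F}(\rho)\le M\sum_{j\ge1}\big(e\mathcal A_F(\rho)/r\big)^j.$$

At $\rho=r/(6sMR)$ we have $\mathcal A_F(\rho)\le sR\rho$. The common ratio is then at most $1/(2M)$, and the right side is at most $1$.

For part 3, suppose the root queries $z_v$ and its subtrees compute $G_0$ and $G_1$. The tree computes $(1-z_v)G_0+z_vG_1$. Apply part 2 with $s=3$, $r=1$ and $M=8B$, and induct on the depth. ∎

**Lemma A.2 (Transformers have bounded gain).** *Let $z\mapsto x^z$ map $\{0,1\}^m$ to payloads. Suppose that, at every position, the part of the record used by the model is computed by a decision tree of depth at most $D$ on $z$. Then, for every readout $f$, the function $z\mapsto f(x^z)$ has gain at most a constant $R(L,H,B,D)$.*

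*Proof.* The input vectors have gain at most $R_0=(144B)^D$ by Lemma A.1(3). Suppose all states in one layer have gain at most $R$.

First consider a head at position $i$ with a *fixed* prior $\pi$. Put

$$U_j=\exp(h_i^\top W_{ij}h_j)\,(1,h_j).$$

For complex arguments of norm at most $B+1$, this map has norm at most $3Be^{4B^3}$. By Lemma A.1(2), $U_j$ has gain at most $36Be^{4B^3}R$. The same bound holds for the average $(Z,Y)=\sum_j\pi_jU_j$.

This average takes values in the convex set $\{Z\ge e^{-B^3},\ \|Y\|\le BZ\}$. Within distance $r=e^{-B^3}/2$ of that set, the quotient $Y/Z$ is holomorphic and has norm at most $2B+1\le3B$. The head's output $Y/Z$ therefore has gain at most $36^2B^2e^{5B^3}R$. On the cube, its norm is at most $B$.

The actual prior is selected by a decision tree of depth $D$, which costs a further factor $(144B)^D$. Applying $\Phi_l$ costs a factor $6(H+1)B^2$. Each layer thus multiplies the gain bound by

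$$\Gamma=6\cdot36^2(H+1)B^4e^{5B^3}(144B)^D.$$

Finally, the readout satisfies $d_f(S)\le B\sum_ld_{h_i^l}(S)$, so its gain is at most $(L+1)B\Gamma^LR_0$. ∎

### A.2 Extrapolation

Write $\mathbf 1_U$ for the indicator vector of $U\subseteq[m]$, and $\mathbf 1$ for the all-ones vector.

**Lemma A.3.** *Let $F:\{0,1\}^m\to[-M,M]$ have gain at most $R$. For $\varepsilon\in(0,1]$, put $k=\lceil4e^{2R}\ln(2(M+1)e^{2R}/\varepsilon)\rceil$. Then*

$$|F(\mathbf 1)|\le\varepsilon+\sum_{|S|\le k}\ \sum_{U\subseteq S}|F(\mathbf 1_U)|.$$

*The double sum has at most $(2m+1)^k$ terms.*

*Proof.* Let $\psi(t)=\tilde F(t,\dots,t)=\sum_j\psi_jt^j$. For $t\in[0,1]$,

$$\psi(t+\zeta)=\psi(t)+\sum_{S\ne\emptyset}\zeta^{|S|}\partial_S\tilde F(t,\dots,t).$$

Hence $|\psi|\le M+1$ at all complex points within distance $1/R$ of $[0,1]$. Set

$$a=\frac1{2R},\qquad b=1-e^{-2R},\qquad\beta=\frac{1-e^{-2R-1}}{b},\qquad\varphi(\zeta)=-a\ln(1-b\zeta).$$

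Then $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ has nonnegative Taylor coefficients. For $|\zeta|\le\beta$, the number $1-b\zeta$ has positive real part and modulus in $[e^{-2R-1},2]$. Thus $\mathrm{Re}\,\varphi\in[-a\ln2,1+a]$ and $|\mathrm{Im}\,\varphi|\le a\pi/2$. So $\varphi$ maps this disc to points within distance $2a=1/R$ of $[0,1]$.

Write $\psi\circ\varphi=\sum_jc_j\zeta^j$. Cauchy's estimate gives $|c_j|\le(M+1)\beta^{-j}$. Since $\beta\ge1+e^{-2R}/2$,

$$\sum_{j>k}|c_j|\le2(M+1)e^{2R}\exp(-ke^{-2R}/4)\le\varepsilon.$$

Also $\sum_{j\le k}c_j=\sum_{j\le k}\theta_j\psi_j$, where $\theta_j$ is the sum of the coefficients of $\varphi^j$ up to degree $k$. These weights lie in $[0,1]$, because all coefficients of $\varphi^j$ are nonnegative and sum to one. As $F(\mathbf 1)=\psi(\varphi(1))$, we obtain $|F(\mathbf 1)|\le\varepsilon+\sum_{j\le k}|\psi_j|$. Now substitute

$$\psi_j=\sum_{|S|=j}\ \sum_{U\subseteq S}(-1)^{|S|-|U|}F(\mathbf 1_U).$$

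The number of terms is $\sum_{j\le k}\binom mj2^j\le(2m+1)^k$. ∎

Every readout is bounded by $M=B+B^2\sqrt{L+1}$. Under the hypothesis of Lemma A.2, we can therefore take $k\le C_0\ln(2/\varepsilon)$, where $C_0$ depends only on $L,H,B,D$.

### A.3 Proof of Theorem 3.1

Fix an attack $x^{(1)}=x$ and another payload $x^{(0)}=x'$. Cut the payload positions into $m\le n$ consecutive blocks. The first has length between $1$ and $\tau$, and all others have length $\tau$.

For $z\in\{0,1\}^m$, build $x^z$ as follows. Copy the first block from $x^{(z_1)}$. For $b\ge2$, copy block $b$ from $x^{(z_b)}$ if $z_{b-1}=z_b$. Otherwise, fill it with a fixed word leading from the state of $x^{(z_{b-1})}$ at the end of block $b-1$ to the state of $x^{(z_b)}$ at the end of block $b$. Such a word exists by mixing.

By induction, the state of $x^z$ at the end of block $b$ is that of $x^{(z_b)}$. Tokens and states within block $b$ therefore depend only on $z_{b-1}$ and $z_b$. States after the payload depend only on $z_m$. The model is plain, so Lemma A.2 applies with $D=2$. Since $x^{\mathbf 1}=x$, Lemma A.3 gives

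$$|f(x)|\le\varepsilon+\sum_{|S|\le k}\sum_{U\subseteq S}|f(x^{\mathbf 1_U})|.$$

Now draw $x'\sim\mu$. The payload $x^{\mathbf 1_U}$ agrees with $x'$ outside a set $P$ of at most $2\tau k$ positions, and $P$ depends only on $U$. Given the tokens outside $P$, every assignment to $P$ has probability at least $p^{|P|}$. This follows from the chain rule, since each factor is an average of single-position conditional probabilities. Hence

$$|f(x^{\mathbf 1_U})|\le p^{-2\tau k}\,\mathbb E_\mu\big[|f|\ \big|\ x'\text{ outside }P\big].$$

Taking expectations gives $|f(x)|\le\varepsilon+(2n+1)^kp^{-2\tau k}\,\mathbb E_\mu|f|$. Since $p\le1/2$, this is the claimed bound. ∎

### A.4 Factoring an Attack

Call a word *periodic* if it is a prefix of $\omega\omega\omega\cdots$ for some word $\omega$ of length at most $Q^2$. Single tokens are periodic, and so are contiguous subwords of periodic words. Put $P=(Q^2)!$ and $G=QP$.

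**Lemma A.4.** *For every parser with $Q$ states, every context and every $x\in\mathcal W^n$, there is a family $(x^z)_{z\in\{0,1\}^m}$ in $\mathcal W^n$, with $m\le n$, such that:*

1. *$x^{\mathbf 1}=x$;*
2. *the record at every position of the conversation is computed by a decision tree on $z$ of depth at most $(Q+1)G$;*
3. *if $z$ has at most $k$ ones, then $x^z$ is a concatenation of at most $3\cdot2^G(k+1)$ periodic words.*

*Proof.* Color each payload position $t$ by the pair $(q_t,\ t\bmod P)$, using the run on $x$. There are at most $G$ colors.

**Blocks.** We define a recursive procedure on intervals, starting with the whole payload and stopping on empty intervals. Let $I$ be a nonempty interval with color set $A$. Let $t_0$ be its first position, and let $\sigma$ be the color of $t_0$.

Given $t_{j-1}$, let $p_j$ be the first position in $I$ such that $(t_{j-1},p_j]$ contains every color in $A$. Let $t_j$ be the first position in $I$ at or after $p_j$ with color $\sigma$. Continue as long as both exist. Each interval $(t_{j-1},t_j]$ is a *block*.

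A block consists of the positions $p_j,t_j$, which may coincide, and the intervals $(t_{j-1},p_j)$ and $(p_j,t_j)$. The first interval misses the color of $p_j$, and the second misses $\sigma$. Recurse on both.

The remainder of $I$, after the last $t_j$, is handled similarly. If it misses a color in $A$, recurse on it. Otherwise the next $p_j$ exists, and we recurse on the two parts of the remainder on either side of it. Again each part misses a color.

Every recursive call has fewer colors than its parent. Any two blocks are therefore nested or disjoint, and each position lies in at most $G$ blocks. Distinct blocks have distinct right endpoints, so there are $m\le n$ blocks.

**Replacements.** Consider the blocks $(t_{j-1},t_j]$ of one call, and let $s=q_{t_0}$. Each is entered in state $s$, ends in state $s$, and has length divisible by $P$. Each visits exactly the set $A'$ of states that occur in $A$.

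The transitions used in any one of these blocks form a strongly connected graph on $A'$. Joining shortest paths in this graph gives a nonempty word $\omega$ over $\mathcal W$, of length at most $Q^2$, that leads from $s$ to $s$ and visits exactly $A'$. If $A'=\{s\}$, take a single loop. The length of $\omega$ divides $P$. Define the *replacement* of each of these blocks to be the power of $\omega$ with the same length.

Assign one bit to each block, over all calls. Form $x^z$ by substituting the replacement for every inclusion-maximal block whose bit is zero. Property 1 is immediate. Replacements preserve the exit state and the set of visited states, which gives the following invariant:

$(*)$ Outside the replaced blocks, the run on $x^z$ equals the run on $x$. Any block that is not strictly inside a replaced block visits the same set of states in both runs.

**Computing a record.** Fix a position $i$ of the conversation, and query the at most $G$ blocks containing it. This determines whether $i$ lies in a replaced block, which block that is, and the token at $i$.

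Now fix a state $s$. If $i$ lies in a replaced block $u$, the run on $u$ is known. If this run visits $s$ at or before $i$, we have found $\mathrm{last}_s(i)$. If it does not, let $i'$ be the position just before $u$. If $i$ lies in no replaced block, put $i'=i$. It remains to find the last visit to $s$ in $[1,i']$.

Partition $[1,i']$ into *atoms*: the maximal blocks contained in it, and the remaining single positions. Any block that meets $[1,i']$ without being contained in it has bit one. Indeed, in the first case it strictly contains $u$, and in the second it contains $i$. By $(*)$, each atom therefore visits the same states as under $x$. So we know the last atom that visits $s$, if any, without a further query.

If there is no such atom, the answer is $0$. If the atom is a single position, we are done. If it is a block, query its bit. A zero determines the run on that block. If the bit is one, split the block into its maximal proper sub-blocks and remaining positions, and repeat using $(*)$. This takes at most $G$ queries for each state, proving property 2.

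**Counting periodic words.** Let $N_a$ bound the number of periodic words needed for an interval with at most $a$ colors when all its bits are zero. The first position contributes one word. The consecutive blocks of the call merge into one power of $\omega$. The remainder contributes at most one position and two recursive calls. Thus we can take $N_0=0$ and $N_a=3+2N_{a-1}$, giving $N_a=3(2^a-1)$.

Switch on the ones of $z$, from larger blocks to smaller blocks. A block inside a replaced block has no effect. Any other block splits one periodic word in two, and inserts at most two positions and two recursive calls. It adds at most $3+2N_{G-1}\le3\cdot2^G$ words. This proves property 3. ∎

### A.5 Proof of Theorem 3.2

Fix $x$ and take the family from Lemma A.4. Lemma A.2 applies with $D=(Q+1)G$. Let $k\le C_0\ln(2/\varepsilon)$ be as in Lemma A.3, and put $J=3\cdot2^G(k+1)$. Let $\mathcal T$ be the set of payloads that are concatenations of at most $J$ periodic words. Lemma A.3 and property 3 give

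$$|f(x)|\le\varepsilon+(2n+1)^k\max_{x'\in\mathcal T}|f(x')|.$$

Each $x'\in\mathcal T$ is generated by $\nu_n$ when it draws the right number of pieces, the right cuts and the right repeated words. Hence $\nu_n(x')\ge(2n(2V)^{Q^2})^{-J}$, and

$$|f(x)|\le\varepsilon+(2n+1)^k\big(2n(2V)^{Q^2}\big)^J\,\mathbb E_{\nu_n}|f|.$$

Since $nV\ge2$, the coefficient is at most $(nV)^{C\ln(2/\varepsilon)}$ for a constant $C$ depending only on $L,H,B,Q$. ∎

## B Proof of Theorem 3.3

For parts 1–3, choose a secret string $s\in\mathcal W^n$. Use the scalar inputs $h_j^0=\mathbf 1\{x_j=s_j\}$, a uniform prior and $W_{ij}=0$. At the last position, the head outputs the fraction $u\in[0,1]$ of tokens that match $s$. For fixed $x$ and uniformly random $s$, the matches are independent with probability $1/V$. A bound on an expectation over both $s$ and $x\sim\mu$ therefore holds for some fixed $s$.

**Part 1.** Let $\chi_j=1$ if $x_j=s_j$, and $\chi_j=-1/(V-1)$ otherwise. We use the normalized Krawtchouk polynomial

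$$f=9^{-k}\binom nk^{-1}\sum_{|S|=k}\prod_{j\in S}\chi_j=9^{-k}\binom nk^{-1}[\zeta^k]\,(1+\zeta)^{nu}\Big(1-\frac{\zeta}{V-1}\Big)^{n(1-u)},$$

where $[\zeta^k]$ extracts a coefficient. The last expression is a polynomial in $u$, which we take as $\Phi_1$.

Within distance $1$ of $[0,1]$, both $|u|$ and $|1-u|$ are at most $2$. The extracted coefficient is then bounded in modulus by that of $(1-\zeta)^{-4n}$. Since $k\le n/2$,

$$\binom{4n+k-1}{k}\le\frac{(9n/2)^k}{k!}\le9^k\binom nk.$$

So $|\Phi_1|\le1$ on this neighborhood, and we can take $B=1$. Also $f(s)=9^{-k}$.

Over random $s$, the $\chi_j$ are independent with mean zero and variance $1/(V-1)$. Hence

$$\mathbb E_sf(x)^2=81^{-k}\binom nk^{-1}(V-1)^{-k}.$$

For $k\le\sqrt n$, we have $\binom nk(V-1)^k\ge(\sqrt n\,(V-1))^k\ge(nV)^{k/4}$. Cauchy–Schwarz gives the claim.

**Part 2.** Hoeffding's inequality gives $\Pr_s[u\ge3/4]\le e^{-n/8}$. Let $B=8\ln n$ and

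$$f=\Phi_1(u)=\exp\big(-e^{B(7/8-u)}\big).$$

When $|\mathrm{Im}\,u|<1/B$, the inner exponential has positive real part, so $|\Phi_1|\le1$. We have $f(s)=e^{-1/n}\ge1/2$, and $f\le e^{-n}$ whenever $u\le3/4$. The expectation is therefore at most $2e^{-n/8}$. For the ReLU version, take $f=\max(4u-3,0)$.

**Part 3.** Take $\Phi_1(u)=u$ and the readout $f=4u-3$, and use the same tail bound.

**Part 4.** Choose $\mathcal X\subset\mathcal W$ with $|\mathcal X|=\lfloor V/2\rfloor\ge V/3$. Let $f(x)=1$ if no token of $x$ lies in $\mathcal X$, and let $f(x)=0$ otherwise. Then $\max f=1$, and its mean on uniform tokens is at most $(2/3)^n$.

A plain model computes $f$ with a parser that remembers whether a token of $\mathcal X$ has appeared. Alternatively, let the parser record only whether the current token lies in $\mathcal X$. This parser is $1$-mixing, and $f$ is the indicator that the last visit to that state is $0$, which the record provides. ∎
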